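# Nearly Optimal Rounding of Unweighted Packing Programs for Every 0–1 Matrix

Claude

*Autonomous unpublished manuscript*

Let $A$ be a 0–1 matrix with $n$ rows, and let $0<\epsilon\le 1/2$. An $(\epsilon,\Delta)$-rounding of a fractional vector $p$ is a 0–1 vector, supported where $p$ is, that keeps a $1-\epsilon$ fraction of its coordinate sum and increases no entry of $Ap$ by more than $\Delta\ge1$. We show that if such roundings exist for all $p$, then a single randomized algorithm finds them in time polynomial in the input and $1/\epsilon$, with $\epsilon$ and $\Delta$ enlarged by a factor $O(\log(2/\epsilon))$. For fixed $\epsilon$, a deterministic polynomial-time algorithm attains excess $O(\Delta\log^2 2\Delta)$. Neither loss depends on the size of $A$. We also identify a parameter $\lambda(A)\le\log_2(n+1)$ that replaces $\log n$ in Raghavan's packing bound. With a cardinality objective and all capacities at least $k$, we recover a fraction $1-O(\sqrt{\lambda/k})$ of the relaxation optimum, while some such program on $A$ has integrality gap at least $\lambda/(k+1)$.

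## MOTIVATIONS AND MAIN RESULTS

Raghavan [17] showed that rounding the relaxation of a packing program with $n$ constraints of capacity $k$ loses only a fraction $O(\sqrt{(\log n)/k})$ of its value. He then converted his probabilistic proof into a deterministic algorithm. The factor $\log n$ comes from adding the probabilities of $n$ bad events. His paper ends by asking whether properties of the matrix, such as its rank, give a stronger bound. It also predicts that better existence proofs will yield better algorithms.

Stronger bounds have since been found for particular classes of matrices. These include column-sparse matrices [2, 19] and geometric matrices with few small rows in each submatrix [5, 9, 20]. Each algorithm uses the structure that makes its existence proof work. Likewise, the covering algorithm of Brönnimann and Goodrich [4] needs a procedure that finds small $\epsilon$-nets. For general optimization problems, a bound on the optimum need not come with an algorithm, unless every total NP search problem is easy [10].

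We settle both of Raghavan's points, up to the losses stated below, for all 0–1 matrices and objectives that count the chosen columns. Let $\Delta_A(\epsilon)$ be the least excess in the constraints with which every fractional vector can be rounded while losing at most a fraction $\epsilon$ of its value.

In Section 1 we define the *union dimension* $\lambda$ of $A$ and prove that
$$\lambda/8\le\Delta_A(\epsilon)\le O(\lambda/\epsilon)\qquad(0<\epsilon\le1/2).$$
Section 2 gives a randomized algorithm that loses a fraction $O(\epsilon L)$ and has excess $O(L\Delta_A(\epsilon))$, where $L=\ln(2/\epsilon)$. It needs no information about why good roundings exist.

Section 3 gives a deterministic algorithm that loses a fraction $\epsilon$ and has excess $O(\lambda\epsilon^{-5}\ln^2(2\lambda/\epsilon))$. Its analysis shows that summing the probabilities of bad events is nearly optimal for every matrix, once the rows have been cut into suitable pieces. Sections 4 and 5 treat packing, vector selection, and covering. In particular, the capacity above which all unweighted packing programs on $A$ have a small integrality gap is $\Theta(\lambda)$.

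The closest earlier results concern hereditary discrepancy. Bansal [1] attains it within a factor logarithmic in the size of the matrix, and Dadush *et al.* [7] do the same in any norm. Our hypothesis is weaker, since it is one-sided and allows a loss in value. The method of [12] shows that $\Delta_A(\epsilon)$ is at most the hereditary discrepancy plus one, and Section 6 shows that it can be far smaller.

We make no attempt to optimize running times. "Polynomial" means polynomial in the input length and $1/\epsilon$, and randomized algorithms succeed with probability at least $1/2$.

## 1. THE ONE-SIDED LATTICE APPROXIMATION PROBLEM

Throughout, $A$ is a nonzero $n\times r$ matrix with entries in $\{0,1\}$, and $0<\epsilon\le1/2$. We identify a row with the set of columns in which it has a 1. Its *trace* on a set $W$ of columns is its intersection with $W$. For $x\ge0$ we write $|x|=\sum_jx_j$. A scalar added to or compared with a vector acts on every coordinate. All implied constants are absolute.

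An *$(\epsilon,\Delta)$-rounding* of $p\in[0,1]^r$ is a vector $q\in\{0,1\}^r$ with
$$\operatorname{supp}q\subseteq\operatorname{supp}p,\qquad Aq\le Ap+\Delta,\qquad |q|\ge(1-\epsilon)|p|.\tag{1.1}$$
Let $\Delta_A(\epsilon)$ be the least positive integer $\Delta$ such that every $p$ has one. A shortfall of $c$ in the last inequality can be made up by setting at most $\lceil c\rceil$ further coordinates of $\operatorname{supp}p$ to 1. This *padding* adds at most $\lceil c\rceil$ to $\Delta$.

### 1.1. *The Union Dimension*

A set $Z$ of columns is *$t$-shattered* if each of its subsets is a union of at most $t$ traces of rows on $Z$. Define
$$\lambda=\lambda(A)=\max\{|Z|/t:\ t\ge1\text{ an integer},\ Z\text{ is }t\text{-shattered}\}.\tag{1.2}$$
Thus the unions of at most $t$ rows form a family of VC dimension at most $\lambda t$. The dimension of such unions was studied by Blumer *et al.* [3]. Csikós *et al.* [6] bound it from below using a construction made for $\epsilon$-nets.

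Counting unions gives $1\le\lambda\le\log_2(n+1)$. A 0–1 matrix of rank $d$ has fewer than $2^d$ distinct nonzero rows, so $\lambda\le d$. If all column sums are at most $g$, then at most $g|Z|$ rows meet $Z$. This gives $2^\lambda\le eg\lambda$, so $\lambda=O(\log 2g)$.

We describe our algorithms as if $\lambda$ and $\Delta_A(\epsilon)$ were known. Upper bounds suffice in every proof, and every output can be checked. One may therefore try all powers of two up to $2r$, cut off long runs, and keep the best output.

We use four standard facts [11, 21]. The $\sigma_j$ are independent uniform signs, and $\mathcal G$ is a family of VC dimension at most $d$ on $m$ points.

- *Sauer:* $|\mathcal G|\le(e+em/d)^d$.
- *Dudley:* $E\max_{G\in\mathcal G}|\sum_{j\in G}\sigma_j|=O(\sqrt{dm})$.
- *Symmetrization:* for independent $J_i$ and a bounded class of functions $f$, $E\sup_f|\sum_i(f(J_i)-Ef(J_i))|\le2E\sup_f|\sum_i\sigma_if(J_i)|$.
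- *Contraction:* if $\psi$ is $c$-Lipschitz and $\psi(0)=0$, then $E\sup_{v\in V}|\sum_j\sigma_j\psi(v_j)|\le2c\,E\sup_{v\in V}|\sum_j\sigma_jv_j|$.

### 1.2. *The Existence Proof*

We round at random and then repair the result, as in the method of alterations [2]. The repair is chosen by a linear program, whose dual we bound first. In Lemmas 1 and 2, $q$ is obtained from $p\ne0$ by setting each $q_j$ to 1 independently with probability $p_j$.

LEMMA 1. *For real $t>0$, let $V_t=\{\min(A^Ty,1):y\ge0,\ |y|\le t\}$. Then*
$$E\sup_{v\in V_t}|\langle q-p,v\rangle|=O(\sqrt{\lambda t|p|}).\tag{1.3}$$

*Proof.* By symmetrization and Jensen's inequality, it suffices to prove
$$E\sup_{v\in V_t}\Big|\sum_{j\in W}\sigma_jv_j\Big|=O(\sqrt{\lambda t|W|})$$
for every fixed $W$. If $t\le1$, then $v/t$ is a convex combination of rows and the zero vector, and Dudley's bound applies.

If $t>1$, put $T=\lceil t\rceil$. Make $T$ independent draws, each giving row $i$ with probability $y_i/T$ and otherwise nothing. Column $j$ lies in the union of the drawn rows with probability $\phi((A^Ty)_j)$, where $\phi(u)=1-(1-u/T)^T$. Hence $\phi(A^Ty)$ is a convex combination of indicators of unions of at most $T$ rows.

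The function $\phi$ increases on $[0,T]$, and $\phi'\ge1/e$ on $[0,1]$. So $\min(u,1)=\psi(\phi(u))$ for an $e$-Lipschitz $\psi$ with $\psi(0)=0$. Contraction and Dudley's bound finish the proof. ∎

LEMMA 2. *There is $K=O(\lambda/\epsilon)$ such that, with probability at least $9/10$, there are vectors $z,z'$ supported in $\operatorname{supp}p$ with $|z|,|z'|\le\epsilon|p|$ and*
$$0\le z\le q,\qquad A(q-z)\le Ap+K,\tag{1.4}$$
$$0\le z'\le1-q,\qquad A(q+z')\ge Ap-K.\tag{1.5}$$

*Proof.* Discard the columns outside $\operatorname{supp}p$, and write $w=A^Ty$. By the minimax theorem,
$$\min_{0\le z\le q}\Big[|z|+t\max_i\,(A(q-z-p))_i^+\Big]=\max_{y\ge0,\ |y|\le t}\Big[\langle q-p,w\rangle-\langle q,(w-1)^+\rangle\Big].$$
Since $q-p\le q$, the last bracket is at most $\langle q-p,\min(w,1)\rangle$. The same calculation applies to $z'$, using $p-q\le1-q$.

By Lemma 1 and Markov's inequality, with probability at least $9/10$ both minima are at most $C\sqrt{\lambda t|p|}$, for a constant $C\ge1$. Take $t=\epsilon^2|p|/(C^2\lambda)$. The bound is then $\epsilon|p|$, and we may take $K=\epsilon|p|/t=C^2\lambda/\epsilon$. ∎

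These vectors can be found by linear programming. The next lemma makes a repair integral without accumulating additive errors.

LEMMA 3. *Given $z\in[0,1]^r$, we can find in randomized polynomial time a set $S\subseteq\operatorname{supp}z$ with $A1_S\ge Az-O(\lambda)$ and $|S|\le16|z|$.*

*Proof.* Let $K_0\ge1$ be the value of $K$ for $\epsilon=1/4$. Call row $i$ *deficient* if $(A1_S)_i<(Az)_i-K_0$. We maintain $S$ and a vector $u\in[0,1]^r$, supported in $\operatorname{supp}z\setminus S$, such that $A(1_S+u)\ge Az$ in all deficient rows. Every deficient row thus has $(Au)_i>K_0$. Initially $S=\emptyset$ and $u=z$.

In each round, first move every $j$ with $u_j\ge1/2$ into $S$ and set $u_j=0$. If $u\ne0$, apply Lemma 2 to $p=2u$, repeating until its conclusion holds and $|q|\le4|p|$. In the deficient rows,
$$A(q+z')\ge2Au-K_0\ge Au.$$
So we may add $\operatorname{supp}q$ to $S$ and replace $u$ by $z'$.

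A round adds at most $8|u|$ columns and at least halves $|u|$. Once $|u|\le1$, no row is deficient. ∎

THEOREM 1. (a) $\Delta_A(\epsilon)\ge\lambda/8$.

(b) *Every $p\in[0,1]^r$ has an $(\epsilon,O(\lambda/\epsilon))$-rounding, and one can be found in randomized polynomial time.*

*Proof.* (a) Let $Z$ and $t$ attain (1.2), and let $p=\frac121_Z$. The support of a rounding $q$ is a subset of $Z$ with at least $\lambda t/4$ elements. It is a union of at most $t$ traces, so it contains a trace of size at least $\lambda/4$. In that row, $Aq$ exceeds $Ap$ by half the size of the trace.

(b) Apply Lemma 2 with $\epsilon/32$. By Chebyshev's inequality we may also require
$$|q|\ge|p|-2\sqrt{|p|}\ge(1-\epsilon/2)|p|-2/\epsilon.$$
Apply Lemma 3 to $z$. The 0–1 vector $q-1_S$ satisfies $A(q-1_S)\le Ap+O(\lambda/\epsilon)$ and has at least $(1-\epsilon)|p|-2/\epsilon$ ones. Now pad. ∎

## 2. FROM EXISTENCE TO CONSTRUCTION

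Theorem 1 is optimal up to a constant factor when $\epsilon$ is fixed. For small $\epsilon$, a matrix may admit much better roundings than it provides. We now show that these too can be approached, at a loss of only $L=\ln(2/\epsilon)$.

The basic step is a one-sided relative of the partial coloring algorithms of [7, 8, 18]. The volume argument goes back to [12], and the random objective is as in [8].

LEMMA 4. *There is a constant $c_0>0$ with the following property. Given a set $W$ of $m$ columns, we can find in randomized polynomial time a vector $u\in[-1,1]^W$, extended by zero outside $W$, such that*
$$Au\le\Delta_A(\epsilon),\qquad-\epsilon m\le\sum_ju_j\le1,\tag{2.1}$$
*and $\sum_ju_j^2\ge c_0m$.*

*Proof.* Let $P\subseteq[-1,1]^W$ be the polytope (2.1). It contains $0$. Each $p\in[0,1]^W$ has an $(\epsilon,\Delta_A(\epsilon))$-rounding $q$. By deleting ones we may assume $|q|=\lceil(1-\epsilon)|p|\rceil$, and then $q-p\in P$. Thus $2^m$ translates of $-P$ cover the unit cube, and $P$ has volume at least $2^{-m}$.

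Let $g$ be a standard Gaussian vector. Urysohn's inequality [16] says that the ball minimizes $E\max_{u\in P}\langle g,u\rangle$ among convex bodies of a given volume. This expectation is therefore at least $c_1m$, for a constant $c_1>0$.

Choose a constant $\tau$ such that the coordinates with $|g_j|>\tau$ contribute at most $c_1m/2$ in expectation. By symmetry and convexity, the others contribute at most $\tau E\max_{u\in P}\langle\sigma,u\rangle$. So $\max_{u\in P}\langle\sigma,u\rangle$ has mean $\Omega(m)$. It never exceeds $m$, and hence is $\Omega(m)$ with constant probability. In that event a maximizer has $\sum_ju_j^2=\Omega(m)$, by Cauchy–Schwarz. ∎

THEOREM 2. *Given $A$, $p$, and $\epsilon$, we can find an $(O(\epsilon L),\,O(L\Delta_A(\epsilon)))$-rounding of $p$ in randomized polynomial time.*

*Proof.* Put $\Delta=\Delta_A(\epsilon)$ and $\gamma=c_0/96$, with $c_0\le1$ rational. We may assume $\epsilon\le\gamma$, since otherwise $q=0$ will do. By Theorem 1(a), $\lambda\le8\Delta$.

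We first remove the very small coordinates. Let $M=\lceil1/\epsilon\rceil$. Round the fractional part of $Mp$ by Theorem 1(b), add back the integer part, and divide by $M$. The resulting $x^0\in[0,1]^r$ satisfies
$$Ax^0\le Ap+O(\lambda),\qquad|x^0|\ge(1-\epsilon)|p|,$$
and its nonzero coordinates are at least $1/M$.

For $x\in[0,1]^r$, let $d_j=\min(x_j,1-x_j)$ and $\Psi(x)=\sum_j\sqrt{d_j}$. Then $\Psi(x^0)\le\sqrt M|x^0|$. Starting from $x^0$, we reduce $\Psi$ in rounds.

In a round, group the columns with $d_j>0$ by two criteria. The first is whether $x_j\le1/2$. The second is the number $\delta=\frac12(1+\gamma)^{-a}$, $a=0,1,\dots$, for which $\delta\le d_j<(1+\gamma)\delta$. For each group $W$ of size $m\ge1/\gamma$, take $u$ from Lemma 4 and add $\delta u$ to $x$.

The new vector $x'$ lies in $[0,1]^r$. The values of $\delta$ have bounded sum, and $\delta\le x_j$ in each group. Hence
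$$Ax'\le Ax+O(\Delta),\qquad|x'|\ge(1-\epsilon)|x|.\tag{2.2}$$

Within a group, $d'_j\le d_j\pm\delta u_j$, with the same sign for all $j$. We use $\sqrt{1+v}\le1+v/2-v^2/12$ for $|v|\le1$. The contribution of the group to $\Psi$ changes by at most
$$\sqrt\delta\Big[\frac12\Big|\sum_ju_j\Big|+\gamma m-\frac1{24}\sum_ju_j^2\Big]\le-2\gamma m\sqrt\delta\le-\gamma\sum_{j\in W}\sqrt{d_j}.$$
The groups of size below $1/\gamma$ contribute $O(1)$ to $\Psi$ in total. Therefore $\Psi(x')\le(1-\gamma)\Psi(x)+O(1)$. After $O(L)$ rounds,
$$\sum_jd_j\le\Psi(x)\le\epsilon|x^0|+O(1).$$

Finally, let $U=\{j:x_j>1/2\}$. Apply Lemma 3 to the vector equal to $1-x$ on $U$ and zero elsewhere, and let $q=1_{U\setminus S}$. Then $Aq\le Ax+O(\lambda)$ and $|q|\ge|x|-17\Psi(x)$. Combine this with (2.2) and pad.

A zero coordinate never changes, so the support condition holds. Each round multiplies bit lengths by at most a constant and adds a polynomial to them, so they remain polynomial. ∎

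## 3. THE DETERMINISTIC ALGORITHM

We know no efficient pessimistic estimator for the supremum in (1.3), which involves exponentially many unions of rows. Instead we show that a bound on the number of unions forces the rows to be assembled from frequently used pieces. A sample space of polynomial size then balances most of these pieces.

Decompositions into canonical pieces are familiar for particular geometric ranges [9]. Here they exist for every matrix and appear only in the analysis.

### 3.1. *Cutting the Rows into Pieces*

The proof below resamples a family of sets given its union. A similar resampling is used for the spread lemma in [14]. We write $H$ for entropy and $I$ for mutual information, in natural units.

LEMMA 5. *Let $s\ge4$ be a power of two. Let $\mu$ be a distribution on finitely many sets of size at most $s$, under which each point has probability at most $\theta$. Let $T$ be a positive multiple of $s^4$ with $T\theta\le s^{-6}$. Suppose that the union of $T$ samples from $\mu$ takes at most $e^{hT}$ values, where $h\ge1$.*

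*Then $R\sim\mu$ can be coupled with a family of disjoint nonempty subsets of $R$, called its pieces, such that:*

(a) *each piece is the intersection of two sets in the support of $\mu$;*

(b) *the expected number of points of $R$ outside its pieces is at most 1;*

(c) *if $\pi(S)$ is the probability that $S$ is a piece, then*
$$\sum_S\pi(S)\ln\frac1{T\pi(S)}=O(h\ln s).\tag{3.1}$$

*Proof.* Let $\Pi=(R_1,\dots,R_T)$ consist of independent samples from $\mu$, with union $G$. Let $\Pi'=(R'_1,\dots,R'_T)$ be a conditionally independent copy of $\Pi$ given $G$. The joint law is unchanged by exchanging the tuples or permuting either one.

We have $I(\Pi;\Pi')\le H(G)\le hT$. Each tuple has independent coordinates, so superadditivity of information gives
$$T\,I(R_1;R'_1)\le I(R_1;\Pi')\le h.\tag{3.2}$$
Let $\ell$ be the number of members of $\Pi'$ that meet $R_1$. If $R_1$ and $\Pi'$ were independent, we would have $\ln Ee^\ell\le(e-1)Ts\theta\le1$. The variational inequality $E_P\ell\le D(P\|Q)+\ln E_Qe^\ell$ therefore gives
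$$E\ell\le2h.\tag{3.3}$$

*The pieces.* A point is *double* if it lies in two members of the same tuple. The probability that $R_1$ meets another member of $\Pi$ is at most $sT\theta$. The expected number of points that are double in $\Pi'$ is at most $T^2\theta s$. Each of them lies in at most one member of $\Pi$ that is disjoint from the other members. By symmetry,
$$\Pr[R_1\text{ contains a double point}]\le2sT\theta\le2s^{-5}.\tag{3.4}$$

Divide the indices $1,\dots,T$ equally among $s^4$ colors. A member of either tuple is *clean* if it contains no double point and the members of the other tuple that meet it have distinct colors. If $R_1$ has no double point, at most $s$ members of $\Pi'$ meet it. Permuting $\Pi'$ at random shows that $R_1$ is unclean with probability at most $2s^{-5}+\binom s2s^{-4}\le s^{-2}$.

Take $R=R_1$. Its pieces are the nonempty sets $R_1\cap R'_a$ for which both $R_1$ and $R'_a$ are clean. They are disjoint, and (a) holds.

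The permutations that map color classes to color classes preserve cleanliness and act transitively on the indices. We may thus prove (b) by defining pieces for every $R_i$ and averaging. A point of $R_i$ outside its pieces lies in an unclean $R_i$, or else in a clean $R_i$ and an unclean $R'_a$. The clean $R_i$ are disjoint. The expected total over all $i$ is therefore at most $2Ts\cdot s^{-2}\le T$, proving (b).

*The cut has small entropy.* Suppose $F_1,\dots,F_d$ are determined by $R_1$ and by disjoint blocks of coordinates of $\Pi'$. Then
$$\sum_iH(F_i\mid R_1)-H(F_1,\dots,F_d\mid R_1)\le I(R_1;\Pi')\le h.\tag{3.5}$$
Indeed, for fixed $R_1$ the left side is the least relative entropy of the law of $(F_i)$ with respect to a product law. The distribution $\mu^T$ induces one such product law, so (3.5) follows by data processing.

Let $X_c$ be the part of $R_1$ covered by members of $\Pi'$ of color $c$, and let $X=(X_c)_c$. Write the colors in binary, using $4\log_2s$ bits. Let $Y_b$ and $Y'_b$ be the unions of the $X_c$ over the colors whose $b$th bit is 0 and 1, respectively. By (3.5), $I(Y_b;Y'_b\mid R_1)\le h$.

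When $R_1$ has no double point, the $X_c$ partition it. In that case $Y_b=R_1\setminus Y'_b$, and the sets $Y_b$ together determine $X$. Given $R_1$, the variable $X$ has at most $2^{s^5}$ values. Fano's inequality and (3.4) give
$$H(Y_b\mid Y'_b,R_1)\le3,\qquad H(X\mid(Y_b)_b,R_1)\le3.$$
Hence $H(Y_b\mid R_1)\le h+3$, and $H(X\mid R_1)=O(h\ln s)$. A second use of (3.5) yields
$$\sum_cH(X_c\mid R_1)=O(h\ln s).\tag{3.6}$$

*The pieces are frequent.* For intersecting sets $R,R'$, define
$$\alpha(R,R')=T\Pr[R_1=R,\ R'_1=R',\text{ and both are clean}].$$
This function is symmetric, and its total mass is at most $E\ell$. Let $\alpha_S(R)$ be the sum of $\alpha(R,R')$ over all $R'$ with $R\cap R'=S$. It is the probability that $R_1=R$ and $S$ is a piece, so $\sum_R\alpha_S(R)=\pi(S)$.

With $S=R\cap R'$ and $\alpha=\alpha(R,R')>0$, we have the identity
$$\ln\frac1{T\pi(S)}=\ln\frac{\alpha}{T\mu(R)\mu(R')}+\ln\frac{\mu(R)}{\alpha_S(R)}+\ln\frac{\mu(R')}{\alpha_S(R')}-\ln\frac{\alpha\,\pi(S)}{\alpha_S(R)\alpha_S(R')}.\tag{3.7}$$
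Multiply by $\alpha$ and sum over $R,R'$. The left side becomes the sum in (3.1).

For fixed $S$, the numbers $\alpha_S(R)\alpha_S(R')/\pi(S)$ have total mass $\pi(S)$. By the log-sum inequality, the subtracted sum is nonnegative.

For the first term, let $P$ be the law of $(R_1,R'_1)$, let $Q=\mu\times\mu$, and let $P'=\alpha/T\le P$. Pointwise,
$$P'\ln(P'/Q)\le[P\ln(P/Q)-P+Q]+P',$$
because the bracket is nonnegative and increases with $P$ for $P\ge Q$. The first sum is thus at most $T\,I(R_1;R'_1)+E\ell\le3h$.

The two middle sums are equal. Let $f(u)=u\ln(e/u)$ for $u\le1$, and $f(u)=1$ for $u>1$. This function is nondecreasing and subadditive, and
$$\alpha_S(R)/\mu(R)\le\sum_c\Pr[X_c=S\mid R_1=R].$$
Each middle sum is therefore at most
$$\sum_R\mu(R)\sum_c\sum_{S\ne\emptyset}f\big(\Pr[X_c=S\mid R_1=R]\big)\le\sum_cH(X_c\mid R_1)+E\ell.$$
Now (3.3) and (3.6) give (3.1). ∎

### 3.2. *Halving with a Small Sample Space*

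Let $W$ be a set of $m\ge1$ columns, and put $N=2\max(n,r)$ and $\beta=N^{-20}$. Naor and Naor [15] construct, in time polynomial in $m/\beta$, a list of vectors $\sigma\in\{\pm1\}^W$ on which every nonempty product of distinct coordinates has average at most $\beta$ in absolute value. Add the negative of each vector to the list. In this subsection, $\sigma$ is uniform on that list.

Write $\sigma(S)=\sum_{j\in S}\sigma_j$. Expanding the power shows that, for even $d$,
$$E\,\sigma(S)^d\le(d|S|)^{d/2}+\beta|S|^d.\tag{3.8}$$

For a power of two $s\ge4$, let $\epsilon_s$ be the least integer power of two with $\epsilon_s^5\ge C\lambda(\log_2s)^2/s$, where $C$ is a large constant. A trace $R$ on $W$ has *class $s$* if $s/2<|R|\le s$.

The *pruning* for class $s$ starts with $V=\{j:\sigma_j=1\}$. While some trace $R$ of class $s$ has $|R\cap V|>(1/2+\epsilon_s)|R|$, it selects the first such trace and removes $R\cap V$ from $V$.

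LEMMA 6. *If $\epsilon_s\le1/3$, the pruning for class $s$ removes at most $\epsilon_sm$ columns on average.*

*Proof.* Write $\eta=\epsilon_s$, and note that $\eta\ge1/s$. We may assume that the class is nonempty, so $s\le N$. Let $y_R$ be the probability that trace $R$ is selected, and let $t=\sum_Ry_R$. Suppose the lemma fails. Then $st>\eta m$, and so $1\le m<s^2t$.

Call column $j$ *heavy* if $\sum_{R\ni j}y_R>s$. There are at most $t$ heavy columns. Choose $R$ with probability $y_R/t$, delete its heavy columns, and let $\mu$ be the law of the result. Each point has probability at most $\theta=s/t$.

We claim that there are pieces satisfying (a) and (b) of Lemma 5 such that, with $\nu(S)=t\pi(S)$ and $\Lambda(S)=\ln(s^4/\nu(S))$,
$$\sum_S\nu(S)\Lambda(S)\le t\Gamma,\qquad1\le\Gamma=O(\lambda\ln^2s).\tag{3.9}$$

If $t\ge s^{11}$, take $T=s^4\lfloor t/s^{11}\rfloor$. Then $T\le t/s^7$ and $m/T\le2s^9$. By Sauer's bound, Lemma 5 applies with $h=O(\lambda\ln s)$, and (3.1) implies (3.9).

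If $t<s^{11}$, then $m<s^{13}$, so $\mu$ has at most $s^{O(\lambda)}$ atoms. Let each nonempty set be its own piece. Since $t>s^{-2}$, the left side of (3.9) is at most $t(6\ln s+H(\mu))$. This proves the claim.

At most $n^2$ sets can be pieces, and $\sum_S\nu(S)|S|\le st$. Also $\nu(S)\le s$, so $\Lambda(S)>2$. Call $S$ *cheap* if
$$\nu(S)\ge t/(n^2s)\qquad\text{and}\qquad2\Lambda(S)\le\eta^4|S|.$$
Let $e(R)$ be the expected number, given $R$, of its nonheavy points that lie in none of its cheap pieces. By (b) and (3.9),
$$\sum_Ry_Re(R)\le2t+2t\Gamma/\eta^4.\tag{3.10}$$

Fix a cheap $S$ and write $\Lambda=\Lambda(S)$. Then $e^\Lambda\le s^7n^2\le N^9$. Let $d$ be the least even integer with $\eta^d\le e^{-\Lambda}$. We have $d\le2\Lambda$ and $\eta^{-d}\le N^2e^\Lambda$. By (3.8) and Markov's inequality,
$$\Pr[\sigma(S)>\eta|S|]\le\Big(\frac d{\eta^2|S|}\Big)^{d/2}+\beta\eta^{-d}\le2e^{-\Lambda}=\frac{2\nu(S)}{s^4}.$$
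Let $B$ consist of the heavy columns and the points of all cheap sets with $\sigma(S)>\eta|S|$. Summing over these bad events gives $E|B|\le t+2t/s^3\le2t$.

Consider the moment when $R$ is selected. A cheap piece $S$ not contained in $B$ has at most $(1+\eta)|S|/2$ points in $V$. Averaging over the decompositions of $R$, we get
$$(1/2+\eta)|R|<|R\cap V|\le|R\cap V\cap B|+(1+\eta)|R|/2+e(R).$$
The removed sets $R\cap V$ are disjoint. Sum over the selected traces, average over $\sigma$, and use (3.10). This gives
$$\eta st/4\le4t+2t\Gamma/\eta^4.$$
Hence $\eta^5s\le24\Gamma$, which is false when $C$ is large. ∎

Let $\delta_s=\sum_{a\ge0}\epsilon_{2^as}=O((\lambda\ln^2s/s)^{1/5})$, and suppose $\delta_s\le1/3$. For each $\sigma$ in the list, run the prunings for the classes $s,2s,4s,\dots$ separately and intersect their results. Keep the largest intersection $V$. The initial set has average size $m/2$, so Lemma 6 gives
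$$|V|\ge(1/2-\delta_s)|W|,\qquad A1_V\le(1/2+\delta_s)A1_W+s/2.\tag{3.11}$$
This computation is deterministic and takes polynomial time.

### 3.3. *Rounding One Bit at a Time*

We pass from halving to rounding as in [12].

THEOREM 3. *An $(\epsilon,K)$-rounding of any $p\in[0,1]^r$ can be found in deterministic polynomial time, where*
$$K=O\big(\lambda\epsilon^{-5}\ln^2(2\lambda/\epsilon)\big).\tag{3.12}$$
*For fixed $\epsilon$, this is $O(\Delta\ln^22\Delta)$ with $\Delta=\Delta_A(\epsilon)$.*

*Proof.* Choose a power of two $s_0$ of the order (3.12) such that the numbers $s_a=2^{\lfloor a/2\rfloor}s_0$ satisfy $\sum_{a\ge1}\delta_{s_a}\le\epsilon/8$. Let $a_0=\lceil\log_2(2r/\epsilon)\rceil$. Obtain $x$ by rounding $(1-\epsilon/2)p$ up to multiples of $2^{-a_0}$. This adds at most 1 to each row sum.

For $a=a_0,\dots,1$, let $W$ be the set of columns in which $2^ax_j$ is odd. Find $V$ as in (3.11), with $s=s_a$. Add $2^{-a}$ to $x$ on $V$, and subtract $2^{-a}$ on $W\setminus V$. Since $2^{-a}1_W\le x$, the new vector satisfies
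$$Ax'\le(1+2\delta_{s_a})Ax+2^{-a}s_a,\qquad|x'|\ge(1-2\delta_{s_a})|x|.\tag{3.13}$$
The final vector $q$ is 0–1 and is supported in $\operatorname{supp}p$. Moreover,
$$Aq\le e^{\epsilon/4}(1-\epsilon/2)Ap+O(s_0)\le Ap+O(s_0),$$
and $|q|\ge(1-\epsilon/4)(1-\epsilon/2)|p|\ge(1-\epsilon)|p|$. The last assertion follows from Theorem 1(a). ∎

## 4. PACKING PROBLEMS

Let $J$ be a nonempty set of columns, and let $b$ be an integer vector with all $b_i\ge k$, where $k$ is a positive integer. Consider the program
$$\max\sum_{j\in J}x_j\quad\text{subject to}\quad Ax\le b,\quad x\in\{0,1\}^r.\tag{4.1}$$
The case of equal capacities is the $k$-matching problem treated in [17]. Let $M^*$ be the optimum of the relaxation $x\in[0,1]^r$. Let $g_k(A)$ be the largest ratio of $M^*$ to the integer optimum, over all such $J$ and $b$.

THEOREM 4. (a) $g_k(A)\ge\lambda/(k+1)$.

(b) *A solution of* (4.1) *of value at least $(1-O(\sqrt{\lambda/k}))M^*$ can be found in randomized polynomial time.*

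(c) *If $k\ge K/\epsilon$, with $K$ as in* (3.12), *a solution of value at least $(1-2\epsilon)M^*$ can be found in deterministic polynomial time.*

*Proof.* (a) Let $Z$ and $t$ attain (1.2). Take $J=Z$. Give a row whose trace on $Z$ has size $m$ the capacity $\max(k,m-1)$. The vector $\frac k{k+1}1_Z$ is feasible for the relaxation, and its value is $\lambda tk/(k+1)$.

A feasible subset of $Z$ contains no trace of size above $k$. It is a union of at most $t$ traces, so it has at most $kt$ elements.

(b), (c) Let $x^*$ be an optimal fractional solution supported in $J$. An $(\epsilon,\Delta)$-rounding of $(1-\epsilon)x^*$ is feasible if $\Delta\le\epsilon k$, and its value is at least $(1-2\epsilon)M^*$. Part (c) now follows from Theorem 3. For (b), use Theorem 1(b) with $\epsilon$ a suitable constant times $\sqrt{\lambda/k}$. If this exceeds $1/2$, the zero vector suffices. ∎

Thus the least $k$ for which $g_k(A)\le2$ is $\Theta(\lambda)$, for every $A$. Moreover, any proof that $g_k(A)\le g$ shows that $\lambda\le g(k+1)$. It thereby supplies a randomized $(1-\epsilon)$-approximation for all capacities above $O(gk/\epsilon^2)$, whether or not the proof is constructive.

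## 5. VECTOR SELECTION AND COVERING PROBLEMS

In the vector selection problem of [17], the columns of $A$ are divided into sets. Each set lists, for example, the possible routes of one net. The relaxation gives a vector $p\ge0$ that sums to 1 on each set and has congestion $\omega=\max_i(Ap)_i$.

THEOREM 5. *In randomized polynomial time we can choose one column from each of at least a $1-\epsilon$ fraction of the sets, with congestion at most $\omega+O(\lambda/\epsilon)$. Deterministically, we can do so with congestion at most $\omega+K$, where $K$ is as in* (3.12).

*Proof.* Choose one column from each set independently, according to $p$. Symmetrization applies to these choices, so Lemmas 1 and 2 remain valid. Proceed as in Theorem 1(b). Since $|q|=|p|$, no padding is needed.

For the deterministic version, follow Theorem 3. The initial $x$ sums to at most 1 on each set. At each stage, pair up the columns of $W$ within each set, leaving at most one unpaired. Use one coordinate of the sample space for each pair or unpaired column, and give paired columns opposite signs.

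Each $\sigma(S)$ is then a signed sum of at most $|S|$ distinct coordinates. So (3.8), Lemma 6, and (3.11) still hold. At stage $a$, the sum over a set can rise only if the set has an unpaired column, and then by at most $2^{-a}$. In that case the sum was an odd multiple of $2^{-a}$, so it remains at most 1. ∎

The deterministic algorithm also applies to the covering program
$$\min|x|\quad\text{subject to}\quad Ax\ge b,\quad x\in\mathbb Z_{\ge0}^r,\tag{5.1}$$
where $A$ has no zero row and all $b_i\ge k\ge1$.

THEOREM 6. *In deterministic polynomial time we can solve* (5.1) *within a factor $(1+\epsilon)(1+K/k)$ of its relaxation optimum, where $K$ is of the order* (3.12). *For unweighted set cover $(b=1)$, this gives a factor $O(\rho\ln^22\rho)$, where $\rho$ is the largest integrality gap of unweighted set cover on a submatrix of $A$ without zero rows.*

*Proof.* Start the procedure of Theorem 3 from any $x\ge0$, rounded down to multiples of $2^{-a_0}$. At each stage subtract on $V$ and add on $W\setminus V$. In place of (3.13) we get
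$$Ax'\ge(1-2\delta_{s_a})Ax-2^{-a}s_a,\qquad|x'|\le(1+2\delta_{s_a})|x|.$$
The result is an integer vector $q\ge0$ with $Aq\ge(1-\epsilon/4)Ax-K$ and $|q|\le e^{\epsilon/4}|x|$. Take $x$ to be an optimal fractional solution multiplied by $(1+K/k)/(1-\epsilon/4)$. This proves the first assertion.

For the second, take $\epsilon=1/2$. It suffices to show that $\lambda\le4\rho$. Let $Z$ and $t$ attain (1.2). Keep the columns of $Z$ and the rows whose traces have size at least $\lambda/2$. The constant vector $2/\lambda$ is a fractional cover of value $2t$.

Suppose $Q\subseteq Z$ has at most $\lambda t/2$ elements. Then $Z\setminus Q$ is a union of at most $t$ traces, one of which has size at least $\lambda/2$. So $Q$ is not a cover, and the gap is at least $\lambda/4$. ∎

The last argument also shows that $\lambda=O(1)$ for every family of set systems whose restrictions all have $\epsilon$-nets of size $O(1/\epsilon)$. No algorithm for finding the nets is required.

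## 6. CONCLUDING REMARKS

We have determined, up to a constant factor, the capacity at which unweighted packing on a given 0–1 matrix acquires a small integrality gap. We have also shown that the existence of good one-sided roundings is enough to find nearly as good ones. Some limitations and questions remain.

(1) The loss of a fraction $\epsilon$ in Theorem 5 cannot be avoided. Following Hoffman's example (see [13]), let the columns be the edges of a complete $d$-ary tree of depth $d$, and let the rows be the root-to-leaf paths. This matrix is totally unimodular, so $\lambda\le2$ by Theorem 4(a). Let the sets be the groups of sibling edges. The fractional congestion is 1, but every complete selection contains a whole path.

(2) Theorem 1(b) has no two-sided analogue. Add the sibling groups as rows in the example above. Sauer's bound shows that $\lambda$ remains bounded. Yet every 0–1 vector vanishes on some sibling group or equals 1 on some path, so every rounding of $p=1/2$ has a discrepancy of $d/2$.

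(3) A row with entries in $[0,1]$ is an average of the indicators of its level sets. Theorems 1(b) and 3 therefore hold for such matrices, with $\lambda$ taken from the matrix of level sets. We claim no matching lower bound there.

(4) Our objectives are unweighted, and Theorem 4(a) uses unequal capacities. What replaces $\lambda$ for general weights, or when all capacities must be equal?

(5) We have not removed the factor $\ln^22\lambda$ from the deterministic bound, and we have no deterministic version of Theorem 2. Is either improvement possible?
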